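\documentclass[oribibl]{llncs}

\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\w}{\omega}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\price}{\mathrm{price}}

\title{The Price of Plain Campaigning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Siler, Miles, and Goldsmith show that propositional campaign platforms are hard for voters to evaluate, and they propose studying simpler platforms such as Horn formulas. We determine, up to constant factors, how much turnout this simplification can cost. With a fixed set of $n$ issues and no auxiliary variables, the worst-case ratio between the best unrestricted turnout and the best restricted turnout is $\Theta(n)$ for literals and for affine formulas, $\Theta((\log n)^{1/3})$ for Horn formulas, and $\Theta(1)$ for 2-CNF formulas. These are the only three growth rates among languages defined by closure under idempotent Boolean operations. The upper bounds hold for every mixture of optimistic, pessimistic, and expected-value voters. The lower bounds use only expected-value voters, whose preferences vary widely in strength.
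\end{abstract}

\section{Introduction}

Candidates are often advised to keep their message simple. How many votes can this advice cost? Does it matter which kind of simplicity the candidate chooses? We study these questions in the model of Dean and Parikh \cite{dean}, where a platform is a propositional theory over $n$ issues and a voter judges it by its best, worst, or average model. Following Parikh and Ta\c{s}demir \cite{parikh}, a voter turns out only if this utility reaches a personal threshold. Siler, Miles, and Goldsmith \cite{siler} prove that evaluating a platform is \textit{NP}-hard, \textit{coNP}-hard, or $\#P$-hard, depending on the type of voter. One of the directions they propose is to limit candidates to conjunctions, disjunctions, or Horn formulas. How far that proposal can go depends on whether a candidate could afford to accept the limit.

Two lines of earlier work consider related trade-offs. Political economists study when a candidate benefits from ambiguity \cite{shepsle,aragones}, but without a logical language in which the ambiguity must be expressed. In knowledge compilation, Selman and Kautz \cite{selman} approximate theories by Horn theories, but they compare theories by entailment, whereas an expected-value voter cares about the \emph{fraction} of models in which each variable is true. We know of no earlier bounds on the turnout lost by restricting the language, beyond the factor $O(n)$ that follows directly from Carath\'eodory's theorem.

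We call the worst-case factor lost the \emph{price} of the language. When candidates may speak only about the $n$ given issues, the prices are as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Statements allowed, in addition to literals & Price \\
\hline
none; parity constraints; or disjunctions of variables & $\Theta(n)$ \\
implications $x\rightarrow y$; Horn clauses; or dual-Horn clauses & $\Theta((\log n)^{1/3})$ \\
two-literal clauses & $\Theta(1)$ \\
\hline
\end{tabular}
\end{center}
The first row is elementary. Our main results are the other two. There are electorates in which an unrestricted candidate turns out almost everyone, while every Horn platform, of any length, turns out only an $O((\log n)^{-1/3})$ fraction. This is tight, even if the candidate uses only literals and implications between variables. With 2-CNF, on the other hand, a constant fraction of the optimal turnout can always be kept, by a platform that all three types of voter can evaluate exactly in polynomial time. The upper bounds assert that good platforms exist; we do not claim that a candidate can find them efficiently.

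The Horn lower bound combines Gilmer's theorem on union-closed families \cite{gilmer} with skewed stable random projections. Li \cite{li}, building on Indyk \cite{indyk}, introduced these projections for data streams and observed that they concentrate as the stability index approaches $1$. The upper bounds use a heavy-tailed randomized rounding, which we analyze with an inequality of Feige \cite{feige}.

Section \ref{sec:prelims} gives the definitions. Section \ref{sec:linear} treats the languages of linear price, and Section \ref{sec:horn} proves the Horn lower bound. Section \ref{sec:upper} proves the upper bounds for implications and for 2-CNF. Section \ref{sec:all} extends the table to all languages defined by idempotent closure properties, and Section \ref{sec:conclusion} lists some open questions.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Candidates, Voters, and Turnout}

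The issues are Boolean variables $\X=\{x_1,\dots,x_n\}$. A \emph{world} is a map $\w:\X\to\{-1,1\}$, with $1$ meaning true. A \emph{theory} $T$ is a consistent, possibly empty, set of formulas over $\X$. A voter $v$ has preferences $p_v:\X\to[-1,1]$ and values a world at $u_v(\w)=\sum_i p_v(x_i)\w(x_i)$. The utility $ut_v(T)$ is the maximum, minimum, or average of $u_v$ over the models of $T$, according to whether $v$ is an \emph{optimistic}, \emph{pessimistic}, or \emph{expected-value} voter. Each voter also has a threshold $k_v$, and $T$ \emph{turns out} $v$ if $ut_v(T)\ge k_v$. An \emph{electorate} is a finite multiset of voters of any of the three types.

The \emph{marginal} $\mu_T(x)$ is the fraction of the models of $T$ in which $x$ is true. An expected-value voter has
$$ut_v(T)=\sum_i p_v(x_i)\,(2\mu_T(x_i)-1).$$
Such a voter is therefore a non-strict linear inequality in the marginals. Conversely, after scaling by a positive number, every such inequality is a voter.

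\subsection{Languages and Their Prices}

A \emph{language} $L$ specifies which formulas may be stated, and an \emph{$L$-theory} is a theory made of such formulas. All of our languages contain the literals. The \emph{literal} language contains nothing else, and the others add the following:
\begin{itemize}
\item \emph{affine}: linear equations modulo $2$;
\item \emph{positive}: disjunctions of variables, and equivalences $x\leftrightarrow y$ between variables;
\item \emph{implicational}: implications $x\rightarrow y$ between variables;
\item \emph{Horn}: clauses with at most one positive literal;
\item \emph{2-CNF}: clauses with two literals.
\end{itemize}
Negating all variables turns a language into its \emph{dual}. The models of a Horn theory are closed under coordinatewise $\wedge$, and those of a dual-Horn theory under coordinatewise $\vee$.

Let $\opt(V)$ be the largest number of voters of $V$ turned out by one theory, and let $\opt_L(V)$ be the largest number turned out by one $L$-theory. We define $\price_L(n)$ as the least $\rho$ such that $\opt(V)\le\rho\cdot\opt_L(V)$ for every electorate $V$ over $n$ variables. Prices are at least $1$, a language and its dual have the same price, and making a language more expressive cannot increase its price.

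\subsection{Results We Use}

Logarithms are to base $2$, and all implied constants are absolute. Besides standard inequalities, Sections \ref{sec:horn} and \ref{sec:upper} use three known results. The constants in the first and third have since been improved, but the original ones suffice here.

\paragraph{Union-closed families \cite[Theorem 2]{gilmer}.} If a finite family of finite sets is closed under union and has a nonempty member, then some element belongs to at least a $1/100$ fraction of its members.

\paragraph{Skewed stable laws \cite[Proposition 1.2.12]{taqqu}.} For each $\alpha\in(1,2)$ there is a real random variable $\eta$ with $\E e^{s\eta}=e^{s^\alpha}$ for all $s\ge0$.

\paragraph{Feige's inequality \cite{feige}.} If $Y$ is a finite sum of independent nonnegative random variables, each of mean at most $1$, then $\Pr[Y<\E Y+\gamma]\ge\min\{\gamma/(1+\gamma),1/13\}$ for every $\gamma>0$.

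\section{Price of Literal, Affine, and Positive Platforms}
\label{sec:linear}

\begin{theorem}
\label{thm:linear}
Every language has price at most $n+3$. The literal, affine, and positive languages have price at least $\lfloor n/3\rfloor$.
\end{theorem}

\begin{proof}
Let $T$ be an optimal theory. The empty theory turns out every optimist that $T$ does. The literals describing any one model of $T$ turn out every pessimist that $T$ does. By Carath\'eodory's theorem, the average of the models of $T$ is a convex combination of $n+1$ worlds, and each expected-value voter turned out by $T$ is turned out by the description of one of them. This proves the upper bound.

For the lower bound, let $K=\lfloor n/3\rfloor$ and name some of the variables $a_1,\dots,a_K$ and $y_1,\dots,y_{2K}$. For $1\le k\le K$, voter $k$ turns out when
$$\mu_T(a_k)-2\sum_{j>k}\mu_T(a_j)\ge 4^{-k}/3 .$$
The statements $a_k\leftrightarrow(y_1\wedge\dots\wedge y_{2k})$ give $\mu_T(a_k)=4^{-k}$ and turn out all $K$ voters.

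In the three restricted languages, every marginal is $0$ or at least $1/2$. For literal and affine theories, it is $0$, $1/2$, or $1$. For a positive theory, merge equivalent variables and delete those that are always false; the resulting set of models is upward closed. Hence voter $k$ turns out only if $\mu_T(a_k)>0$ and $\mu_T(a_j)=0$ for all $j>k$, which happens for at most one $k$. \qed
\end{proof}

\section{Losing Voters with Horn Platforms}
\label{sec:horn}

The preceding example fails for Horn and dual-Horn candidates, who can use the $y_i$ to create small marginals. We will make the voters object to this. An unrestricted candidate can create many models while keeping every $y_i$ rare, but a dual-Horn candidate cannot, by Gilmer's theorem. The $\ell_\alpha$ norm of the marginals detects the difference for $\alpha>1$. Voters are linear, so we use a random linear function that imitates this norm.

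\begin{lemma}
\label{lem:stable}
Let $K\ge2$ and $\alpha=1+1/K$. Let $\eta_1,\dots,\eta_D$ be independent, with $\E e^{s\eta_i}=e^{s^\alpha}$ for $s\ge0$. For every nonzero $c\in[0,1]^D$,
$$\Pr\Big[\tfrac12\|c\|_\alpha\le\sum_i\eta_ic_i\le2\|c\|_\alpha\Big]\ge1-30/K .$$
\end{lemma}

\begin{proof}
Let $Y=\sum_i\eta_ic_i/\|c\|_\alpha$. By independence, $\E e^{sY}=e^{s^\alpha}$. Since $2^\alpha\le2+2/K$, the variable $e^Y$ has mean $e$ and variance at most $e^2(e^{2/K}-1)\le4e^2/K<30/K$. If $Y\notin[1/2,2]$, then $|e^Y-e|>e-\sqrt e>1$. Now apply Chebyshev's inequality. \qed
\end{proof}

The lemma explains the cube root. Our $K$ groups of voters will ask for marginals as small as $2^{-\Theta(K^2)}$, while spreading one unit of mass over $n$ variables gives norm $n^{-\Theta(1/K)}$. These quantities balance when $K^3$ is of order $\log n$.

\begin{theorem}
\label{thm:horn}
Let $K\ge62$ be an integer and let $n\ge2^{2K^2(K+1)}+K$. There is an electorate of $n^3$ expected-value voters over $n$ variables, with rational preferences and thresholds, such that some theory turns out at least a $1-31/K$ fraction of the voters and every Horn theory turns out at most a $31/K$ fraction. Consequently, the Horn language has price $\Omega((\log n)^{1/3})$.
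\end{theorem}

\begin{proof}
By symmetry, we may prove the statement for dual-Horn theories. Put $N=2^{2K^2(K+1)}$ and $\varepsilon_k=2^{-(K+3)k}$. Name the variables $a_1,\dots,a_K,y_1,\dots,y_{n-K}$. To draw a random voter, choose $k$ uniformly from $\{1,\dots,K\}$ and, independently, choose $\eta_1,\dots,\eta_{n-K}$ as in Lemma \ref{lem:stable}. The voter turns out when $F(T)\ge\varepsilon_k/4$, where
$$F(T)=\mu_T(a_k)-2^K\sum_{j>k}\mu_T(a_j)-2^{K+8}\sum_i\eta_i\,\mu_T(y_i).$$

\emph{An unrestricted theory.} Let $T^*$ have models $\w_1,\dots,\w_N$. In $\w_s$, the only true $y$-variable is $y_s$, and $a_j$ is true exactly when $s\le\varepsilon_jN$. Then $\mu_{T^*}(a_j)=\varepsilon_j$, and $2^K\sum_{j>k}\varepsilon_j\le\varepsilon_k/4$. The vector of $y$-marginals has $\ell_\alpha$ norm $N^{-1/(K+1)}=2^{-2K^2}$. So with probability at least $1-30/K$,
$$2^{K+8}\sum_i\eta_i\,\mu_{T^*}(y_i)\le2^{K+9-2K^2}\le\varepsilon_K/4,$$
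where the last step uses $K^2\ge4K+11$. In that event $F(T^*)\ge\varepsilon_k/2$.

\emph{Dual-Horn theories.} We claim that $\Pr[F(T)>0]\le30/K$ for every dual-Horn theory $T$.

Suppose first that all the $y_i$ are false in all models of $T$. Then $T$ has at most $2^K$ models, so every nonzero marginal is at least $2^{-K}$. Thus $F(T)>0$ requires $\mu_T(a_k)>0$ and $\mu_T(a_j)=0$ for all $j>k$. This holds for at most one $k$, so its probability is at most $1/K$.

Otherwise, let $\mathcal F$ be the family of sets $\{i:\w(y_i)=1\}$ for $\w\models T$. It is closed under union and has a nonempty member, so some $i$ lies in at least $|\mathcal F|/100$ of its members. As $T$ has at most $2^K|\mathcal F|$ models, $\mu_T(y_i)\ge2^{-K}/100$. The $\ell_\alpha$ norm of the $y$-marginals is at least this large. With probability at least $1-30/K$, the last quantity subtracted in $F(T)$ is then at least $2^{8}/200>1$, and $F(T)<0$. This proves the claim.

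\emph{A finite electorate.} Draw $n^3$ voters independently. There are at most $2^n(2^n+1)^n\le2^{n^2+2n}$ marginal vectors. Consider the event $F(T^*)<\varepsilon_k/2$, and one event $F(T)>0$ for each marginal vector of a dual-Horn theory. By Hoeffding's inequality, any one of these events occurs for more than a $31/K$ fraction of the sample with probability at most $e^{-2n^3/K^2}\le e^{-2n^2}$. By the union bound, there is a sample in which none of them does.

The inequalities $F(T^*)\ge\varepsilon_k/2$ and $F(T)\le0$ are both separated from the threshold $\varepsilon_k/4$. We can therefore replace the $\eta_i$ by nearby rationals without affecting the conclusion. Finally, for large $n$ the largest admissible $K$ is $\Theta((\log n)^{1/3})$, and the price is at least $(K-31)/31$. \qed
\end{proof}

\section{Keeping Voters with Two-Literal Statements}
\label{sec:upper}

Throughout this section, $L$ is the implicational language or 2-CNF. Fix an electorate $V$, put $M=\opt_L(V)$, and fix an optimal unrestricted theory $T^*$. Write its number of models as $2^J$, where $J$ is real. We identify each variable with its index, and we compare vectors coordinatewise.

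Let the \emph{base world} give each variable its majority value among the models of $T^*$, breaking ties arbitrarily. The \emph{deviation} of a variable in a theory is the fraction of models in which it differs from its base value. Let $\delta$ be the vector of deviations in $T^*$. With $h$ the binary entropy function, subadditivity of entropy gives the inequality in
\begin{equation}
\label{eq:entropy}
\delta_i\in\{0\}\cup[2^{-J},1/2],\qquad \sum_ih(\delta_i)\ge J .
\end{equation}
We will also use the bound $h(a)\le a\log(e/a)$.

An expected-value voter turns out for a theory with deviation vector $w$ exactly when $f(w)\ge\theta$, for some linear form $f$ and number $\theta$. Voters with $\theta\le0$ are turned out by the literals describing the base world. Rescale each remaining expected-value voter so that $\theta=1$. For any $w\in\mathbb R^n$, let $t(w)$ be the number of these remaining voters with $f(w)\ge1$. Then $t(w)\le M$ whenever $w$ is the deviation vector of an $L$-theory. Treating optimists and pessimists as in Theorem \ref{thm:linear}, we have
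\begin{equation}
\label{eq:goal}
\opt(V)\le t(\delta)+3M .
\end{equation}
Our task is to bound $t(\delta)$. We will repeatedly use the \emph{splitting rule}: if $\lambda_k\ge0$ and $\sum_k\lambda_k\le1$, then
\begin{equation}
\label{eq:split}
t\Big(\sum_k\lambda_kw^{(k)}\Big)\le\sum_kt(w^{(k)}).
\end{equation}
It holds because a linear form that is below $1$ at every $w^{(k)}$ is below $1$ at their combination.

\subsection{Rounding to Simple Theories}

For $A\ge1$, call a bounded random variable $X$ of mean zero \emph{$A$-regular} if
$$\E[X\mid X>b]\le Ab\quad\text{whenever $b\ge0$ and $0<\Pr[X>b]<1/A$.}$$
Nonnegative multiples of an $A$-regular variable are $A$-regular. The condition is vacuous if $X$ takes its largest value with probability at least $1/A$.

\begin{lemma}
\label{lem:round}
Let $Z$ be a random vector with independent coordinates and mean $w$. Suppose that $Z_i-w_i$ and $w_i-Z_i$ are $A$-regular for all $i$. Then $\Pr[f(Z)\ge f(w)]\ge1/(338A)$ for every linear form $f$.
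\end{lemma}

\begin{proof}
We have $f(Z)-f(w)=\sum_iX_i$ with the $X_i$ independent and $A$-regular. Let $q=1/(13A)$, and let $b\ge0$ be least such that $\sum_i\Pr[X_i>b]\le q$. By regularity,
$$\sum_i\E[X_i\mathbf 1_{X_i>b}]\le Abq=b/13 .$$
If $b=0$, then every $X_i$ vanishes almost surely and we are done. Otherwise, minimality of $b$ gives $\sum_i\Pr[X_i\ge b]\ge q$.

Let $Y_i=\min\{X_i,b\}$. Each $\E Y_i$ is nonpositive, and $\sum_i\E Y_i\ge-b/13$. Thus the variables $(b-Y_j)/(2b)$ are nonnegative and have mean at most $1$. For each $i$, Feige's inequality with $\gamma=1/4$ shows that, with probability at least $1/13$,
$$\sum_{j\ne i}X_j\ge\sum_{j\ne i}Y_j>-b/13-b/2>-b .$$
Using independent auxiliary coins, thin the events $\{X_i\ge b\}$ to events $E_i$ with $\sum_i\Pr[E_i]=q$. The event $E_i\cap\{\sum_{j\ne i}X_j>-b\}$ has probability at least $\Pr[E_i]/13$, and it implies $\sum_jX_j\ge0$. Since the $E_i$ are independent, Bonferroni's inequality shows that the union of these events has probability at least $q/13-q^2/2\ge q/26$. \qed
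\end{proof}

\begin{lemma}
\label{lem:copy}
Let $T$ be an $L$-theory over a possibly empty set $U\subseteq\X$, and let $r$ be its deviation vector on $U$, extended by zero. Let $u\ge0$ vanish on $U$. Suppose that for every $i$ with $u_i>0$, the language $L$ can equate $x_i$ with a constant or a literal over $U$ so as to give it a deviation $\rho_i>0$ satisfying
$$2^{-8}\le u_i/\rho_i\le7/8 .$$
Then $t(r+u)=O(M)$.
\end{lemma}

\begin{proof}
Independently for each $i$ with $u_i>0$, add the corresponding equation to $T$ with probability $u_i/\rho_i$. Fix all other variables outside $U$ at their base values. Every model of $T$ over $U$ extends uniquely, so we obtain an $L$-theory whose deviation vector $Z$ has independent coordinates and mean $r+u$. Lemma \ref{lem:round} applies with $A=2^8$ and gives $t(r+u)\le338A\cdot\E t(Z)\le338AM$. \qed
\end{proof}

For an integer $j\ge0$, \emph{scale} $j$ is the interval $(2^{-j-1},2^{-j}]$. A vector \emph{occupies} the scales that contain its nonzero coordinates. Multiplying each coordinate by its own factor in $[1/2,2]$ at most triples the number of occupied scales.

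\begin{lemma}
\label{lem:scales}
If $w\in[0,4/5]^n$ occupies at most $k$ scales, then $t(w)=O(kM)$.
\end{lemma}

\begin{proof}
Let $w^*$ keep the coordinates of $w$ above $2^{-6}$, and let $w^{(j)}$ keep those in scale $j$, with zeros elsewhere. Then
$$w=\tfrac{15}{16}\big(\tfrac{16}{15}w^*\big)+\sum_{j\ge6}2^{1-j}\big(2^{j-1}w^{(j)}\big).$$
The weights sum to $1$, and at most $k$ of the parenthesized vectors are nonzero. Their nonzero coordinates lie in $[2^{-6},7/8]$. Apply \eqref{eq:split}, and then Lemma \ref{lem:copy} with $U=\emptyset$ and $\rho_i=1$. \qed
\end{proof}

Implications let us handle many scales at once, at the expense of some variables with large deviations. The device is a chain that produces powers of two, similar in purpose to the weight gadgets used in model counting \cite{chakraborty}.

\begin{lemma}
\label{lem:ruler}
Let $R\ge1$ be an integer, $S\ge1$, and $0<\lambda\le1$. Let $w\in[0,3/4]^n$ have all nonzero coordinates at least $2^{-S}$. Suppose that there are at least $8R$ coordinates with $w_i\ge\lambda$, and that all such coordinates together occupy at most $k$ scales. Then $t(w)=O((k+S/R)M)$.
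\end{lemma}

\begin{proof}
On variables $y_1,\dots,y_R,z_1,\dots,z_R$, consider the implications $z_{j+1}\rightarrow z_j$ and $z_j\rightarrow y_j$. For $0\le m\le R$, there are $2^{R-m}$ models in which exactly $m$ of the $z$-variables are true. Hence $z_j$ has marginal
$$\frac{2^{R-j+1}-1}{2^{R+1}-1}\in[2^{-j-1},2^{-j}].$$
Add a disjoint copy with all implications reversed, in which the copy of $z_j$ is false with this same probability. Call the resulting theory on $4R$ variables a \emph{ruler}. By equating an outside variable with $z_j$ or with its copy, we can give it a deviation in $[2^{-j-1},2^{-j}]$, whatever its base value. For a target in $(2^{-j-3},2^{-j-2}]$, the ratio in Lemma \ref{lem:copy} then lies in $(1/8,1/2]$. So that lemma applies to a ruler and any vector that vanishes on it and has its nonzero coordinates in $(2^{-R-3},2^{-3}]$.

Place rulers on disjoint sets $U_0,U_1$ of coordinates with $w_i\ge\lambda$, and let $r^{(0)},r^{(1)}$ be their deviation vectors, extended by zero. Put $B=\lceil S/R\rceil$, $\lambda_b=\lambda2^{-bR}/64$, and $\Lambda=\sum_{b=0}^B\lambda_b\le\lambda/32$. The vector $u=w-\Lambda(r^{(0)}+r^{(1)})$ satisfies $w/2\le u\le w$.

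Let $u^*$ keep the coordinates of $u$ above $\lambda_0/8=\lambda/512$. Every other nonzero coordinate lies in one of the bands $(\lambda_{b+1}/8,\lambda_b/8]$ with $0\le b\le B$. Let $u^{(b,0)}$ keep the coordinates of band $b$ outside $U_0$, and let $u^{(b,1)}$ keep those inside $U_0$. Then $u^{(b,c)}$ vanishes on $U_c$, and
$$w=\tfrac{15}{16}\big(\tfrac{16}{15}u^*\big)+\sum_{b=0}^B\sum_{c=0}^1\lambda_b\big(r^{(c)}+u^{(b,c)}/\lambda_b\big).$$
The weights sum to at most $1$. The first parenthesized vector lies in $[0,4/5]^n$ and occupies at most $3(k+10)$ scales, so Lemma \ref{lem:scales} applies to it. Lemma \ref{lem:copy} applies to each of the other $2(B+1)$ vectors. The result follows from \eqref{eq:split}. \qed
\end{proof}

The vector $\delta$ may have no large coordinates from which to build a ruler. The next lemma creates them by rounding with heavy tails. It is here that we use the entropy bound in \eqref{eq:entropy}.

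\begin{lemma}
\label{lem:tail}
Let $K\ge1$ be an integer and let $\ell\ge2$. Suppose that
$$J\ge2^{16}K,\qquad\sum_{i:\,\delta_i\ge2^{-\ell}}h(\delta_i)\ge J/2,\qquad 0<\tau\le\frac{2^{-\ell/K}}{128K\ell}.$$
If a vector $w$ satisfies
\begin{equation}
\label{eq:tail}
\tfrac12\min\{\delta_i,\tau\}\le w_i\le2\min\{\delta_i,\tau\}\quad\text{for all $i$,}
\end{equation}
then $t(w/(16\tau))=O(KM)$.
\end{lemma}

\begin{proof}
Put $u=w/(16\tau)\in[0,1/8]^n$ and $\alpha=1+1/K$. We define a random vector $Z$ with mean $u$. If $\delta_i=0$ or $\delta_i\ge\tau$, let $Z_i=u_i$; in the latter case $u_i\ge1/32$. For all other $i$, let
$$Z_i=\beta_i\min\{s_i\xi_i,1/2\}.$$
Here $\beta_i$ is a fair bit, $\Pr[\xi_i>c]=c^{-\alpha}$ for $c\ge1$, and all these variables are independent. By continuity we can choose $s_i\in(0,1/2)$ so that $\E Z_i=u_i$. Since $\E\xi_i=K+1\le2K$, these random coordinates satisfy
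\begin{equation}
\label{eq:si}
Ks_i\ge u_i\ge\delta_i/(32\tau)\ge\delta_i .
\end{equation}

\emph{Regularity.} We check that Lemma \ref{lem:round} applies with $A=8K$. For a random coordinate, $u_i-Z_i$ takes its largest value with probability $1/2$. For $Z_i-u_i$, let $b\ge0$ and $c=u_i+b$, and suppose that $0<\Pr[Z_i>c]<1/(8K)$. Then $s_i\le c<1/2$, and the probability equals $\frac12(s_i/c)^\alpha$. Since $(2K)^{1/K}\le2$,
$$c>(4K)^{1/\alpha}s_i\ge2Ks_i\ge2u_i .$$
Hence $c\le2b$, and
$$\E[Z_i-u_i\mid Z_i>c]\le\E[s_i\xi_i\mid s_i\xi_i>c]=(K+1)c\le4Kb .$$

\emph{Large coordinates.} Let $Q$ be the number of $i$ with $Z_i\ge1/32$. If $\delta_i\ge\tau$, then $i$ is always counted. If $2^{-\ell}\le\delta_i<\tau$, then \eqref{eq:si} and $K^\alpha\le2K$ give
$$\Pr[Z_i=1/2]=\tfrac12(2s_i)^\alpha\ge\frac{u_i^\alpha}{2K}\ge\frac{\delta_i2^{-\ell/K}}{64K\tau}\ge2\ell\delta_i\ge h(\delta_i).$$
Thus $\E Q\ge J/2$. As $Q$ is a sum of independent indicators, Chebyshev's inequality gives $\Pr[Q<J/4]\le4/\E Q\le8/J$.

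\emph{Counting voters.} By \eqref{eq:entropy} and \eqref{eq:si}, every nonzero $Z_i$ is at least $2^{-J}/K\ge2^{-2J}$. Whenever $Q\ge J/4$, Lemma \ref{lem:ruler} applies to $Z$ with $\lambda=1/32$, $k=5$, $R=\lfloor J/32\rfloor$, and $S=2J$, and gives $t(Z)=O(M)$. On the other hand, every voter with $f(u)\ge1$ satisfies
$$\Pr[f(Z)\ge1\text{ and }Q\ge J/4]\ge\frac1{2704K}-\frac8J\ge\frac1{5408K}.$$
Summing over these voters, $t(u)\le5408K\cdot\E[t(Z)\mathbf 1_{Q\ge J/4}]=O(KM)$. \qed
\end{proof}

To apply the lemma, we \emph{cut $\delta$ at $\tau$}. That is, we let $g_i=\delta_i-\tau$ if $\delta_i\ge2\tau$, let $g_i=0$ otherwise, and put $w=\delta-g$. Then $w$ satisfies \eqref{eq:tail}, and the nonzero coordinates of $g$ lie in $[\tau,1/2]$. For $\tau\le1/48$, the splitting rule gives
\begin{equation}
\label{eq:cut}
t(\delta)\le t(3g/2)+t(w/(16\tau)).
\end{equation}

\subsection{Appealing with Implications}

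\begin{theorem}
\label{thm:imp}
The implicational, Horn, and dual-Horn languages each have price $\Theta((\log n)^{1/3})$.
\end{theorem}

\begin{proof}
Implicational theories are both Horn and dual-Horn. By Theorem \ref{thm:horn}, it suffices to prove the upper bound for the implicational language. Let $n$ be large and put $K=\lceil(\log n)^{1/3}\rceil$. By \eqref{eq:goal}, we must show that $t(\delta)=O(KM)$.

If $J<2^{16}K$, then $\delta$ occupies $O(K)$ scales and Lemma \ref{lem:scales} suffices. Otherwise, put $\ell=2\log n\le2K^3$ and $\tau=2^{-3K^2}$. The coordinates below $2^{-\ell}=n^{-2}$ contribute at most $n\,h(n^{-2})\le1\le J/2$ to the sum in \eqref{eq:entropy}. Also, $\tau\le2^{-\ell/K}/(128K\ell)$ for $K\ge4$. Cut $\delta$ at $\tau$. By Lemma \ref{lem:tail}, the second term on the right of \eqref{eq:cut} is $O(KM)$.

If $g$ has fewer than $8K$ nonzero coordinates, Lemma \ref{lem:scales} bounds the first term by $O(KM)$. Otherwise, let $\lambda$ be the $8K$-th largest coordinate of $3g/2$. The coordinates of $3g/2$ that are at least $\lambda$ take at most $8K$ distinct values. Lemma \ref{lem:ruler}, with $R=K$, $S=3K^2$, and $k=8K$, again gives $t(3g/2)=O(KM)$. \qed
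\end{proof}

\subsection{Appealing with 2-CNF Formulas}

A 2-CNF candidate can declare any two deviations mutually exclusive. This makes it possible to create many models using only rare deviations, which is what the dual-Horn candidate of Section \ref{sec:horn} could not do.

\begin{lemma}
\label{lem:graph}
The following holds for all $l$ above an absolute constant. Let $G\subseteq\X$ satisfy $2^{-3l/2}<\delta_i\le2^{-l}$ for $i\in G$, and $\sum_{i\in G}\delta_i\ge1/18$. Let $I$ be a set of integers in $[1,l]$, and let $z_j$, for $j\in I$, be distinct variables outside $G$. There is a 2-CNF theory over the $z_j$ and a subset of $G$, with at most $n^2$ models over these variables, in which each $z_j$ has deviation in $[2^{-j-3},2^{-j+2}]$ and each $i\in G$ that is used has deviation at most $146\delta_i$.
\end{lemma}

\begin{proof}
Since 2-CNF is preserved by negating individual variables, we may assume that all base values are false. Put $N=2^{\lceil3l/2\rceil}$, and give $i\in G$ the \emph{capacity} $c_i=\lceil144\delta_iN\rceil$. As $\delta_iN>1$, we have $c_i+1\le146\delta_iN$. The total capacity is at least $8N$, and the largest capacity $\Delta$ is $O(2^{l/2})$.

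For $j\in I\cup\{0\}$, let $m_j=N2^{-j}$, a positive integer. Greedily choose pairwise disjoint sets $A_j,B_j\subseteq G$, each of total capacity between $m_j+\Delta^2$ and $m_j+\Delta^2+\Delta$. This is possible because the capacity used is at most $4N+2(l+1)(\Delta^2+\Delta)$, which is at most $8N$ for large $l$.

Take a maximal simple bipartite graph between $A_j$ and $B_j$ in which no degree exceeds the capacity. We claim that it has at least $m_j$ edges. This is clear if every vertex of $A_j$ is at capacity. Otherwise, a vertex of $A_j$ below capacity is adjacent to every vertex of $B_j$ below capacity. There are then at most $\Delta$ of the latter, so the vertices of $B_j$ that are at capacity have total degree at least $m_j$. Keep exactly $m_j$ edges, discard isolated vertices, and call the resulting graph $H_j$.

The variables of our theory are the $z_j$ and the vertices of the $H_j$. Its clauses say that:
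\begin{itemize}
\item no two distinct nonadjacent vertices of $\bigcup_jH_j$ are both true;
\item no two of the $z_j$ are both true;
\item for $j\in I$, each vertex of $H_j$ implies $z_j$, and every other vertex implies $\neg z_j$.
\end{itemize}
There are no triangles, so the true vertices of a model form the empty set, a single vertex, or an edge. In the last two cases all the $z_j$ are determined. In the first case, at most one $z_j$ is true. Hence there are at most $1+n+n^2/4\le n^2$ models.

For $j\in I$, exactly $1+|V(H_j)|+m_j$ models make $z_j$ true, and this number lies in $[m_j,4m_j]$. The same expression with $j=0$ counts the models that make no $z$-variable true. The total number of models therefore lies in $[N,8N]$, which gives the bounds for $z_j$. Finally, a vertex $i$ is true in at most $1+c_i\le146\delta_iN$ models. \qed
\end{proof}

\begin{theorem}
\label{thm:krom}
The 2-CNF language has price $\Theta(1)$.
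\end{theorem}

\begin{proof}
We show that $t(\delta)=O(M)$. By Lemma \ref{lem:scales}, we may assume that $J\ge2^{18}$.

\emph{Choosing the cut.} For $l\in\{1,3/2,(3/2)^2,\dots\}$, let $G_l=\{i:2^{-3l/2}<\delta_i\le2^{-l}\}$. These sets partition the nonzero coordinates, and $G_l$ is empty for $l>J$. On $G_l$ we have $h(\delta_i)\le3l\delta_i$. Call $G_l$ \emph{heavy} if $\sum_{i\in G_l}\delta_i\ge1/18$. The values $l\le J$ sum to at most $3J$, so the sets that are not heavy contribute at most $J/2$ to the sum in \eqref{eq:entropy}. The heavy sets therefore contribute at least $J/2$.

Let $l$ be largest such that $G=G_l$ is heavy. The hypotheses of Lemma \ref{lem:tail} hold with $K=4$, $\ell=2l$, and $\tau=2^{-l/2}/(1024\,l)$. Cut $\delta$ at $\tau$, writing $\delta=g+w$. If $l$ is at most an absolute constant, then $g$ occupies $O(1)$ scales, and \eqref{eq:cut} with Lemmas \ref{lem:scales} and \ref{lem:tail} finishes the proof. So assume that $l$ is large enough for Lemma \ref{lem:graph}, and that $\tau>2^{-l}$. In particular, $g$ vanishes on $G$ and $w=\delta$ there.

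\emph{Two theories.} Let $j_1<\dots<j_p$ be the scales occupied by $g$, so that $s\le j_s<l$. Say that $i$ has \emph{rank} $s$ if $g_i$ lies in scale $j_s$, and choose one representative variable of each rank. For $c\in\{0,1\}$, let
$$P_c=\{s:15<s\le p,\ s\equiv c\ (\mathrm{mod}\ 2)\}.$$
Apply Lemma \ref{lem:graph} to $G$ and $I=\{j_s-14:s\in P_c\}$, using the representative of rank $s-15$ as $z_{j_s-14}$. Call the resulting theory $T_c$, and let $r^{(c)}$ be its deviation vector, extended by zero. Since $15$ is odd, $T_c$ uses no variable whose rank is in $P_c$.

Put $\lambda=2^{-10}$ and $r=\lambda(r^{(0)}+r^{(1)})$. On $G$ we have $r_i\le292\lambda\delta_i\le w_i/2$. The representative $i$ of rank $s-15$ is used in only one of the two theories, so
$$r_i\le2^{6-j_s}\le2^{-j_{s-15}-9}\le g_i/2 .$$
All other coordinates of $r$ vanish. We can therefore write $\delta=r+g'+w'$, where $g/2\le g'\le g$ and $w'$ still satisfies \eqref{eq:tail}.

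\emph{Splitting.} Let $g^{(c)}$ keep the coordinates of $g'$ whose rank is in $P_c$, and let $g^*$ keep those of rank at most $15$. Then
$$\delta=\sum_{c=0}^1\lambda\big(r^{(c)}+g^{(c)}/\lambda\big)+16\tau\big(w'/(16\tau)\big)+\tfrac34\big(\tfrac43g^*\big),$$
and the weights sum to at most $1$. If $i$ has rank $s\in P_c$, then $g'_i/\lambda\in(2^{8-j_s},2^{10-j_s}]$, while the deviation of $z_{j_s-14}$ in $T_c$ lies in $[2^{11-j_s},2^{16-j_s}]$. The ratio lies in $[2^{-8},1/2]$, and two clauses can make $x_i$ deviate exactly when $z_{j_s-14}$ does. So Lemma \ref{lem:copy} gives $t(r^{(c)}+g^{(c)}/\lambda)=O(M)$. Lemma \ref{lem:tail} gives $t(w'/(16\tau))=O(M)$. The vector $\frac43g^*$ lies in $[0,2/3]^n$ and occupies at most $45$ scales, so Lemma \ref{lem:scales} gives $t(\frac43g^*)=O(M)$. Now apply \eqref{eq:split}. \qed
\end{proof}

Counting the models of a general 2-CNF formula is hard, but the formulas in our proof are of a special kind.

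\begin{corollary}
\label{cor:easy}
There is a class of 2-CNF theories, each with $O(n^2)$ clauses, with the following two properties. On this class, all three types of voter utility can be computed exactly in polynomial time from rational preferences. For every electorate $V$, some theory in the class turns out $\Omega(\opt(V))$ voters.
\end{corollary}

\begin{proof}
Join two variables when they share a clause. Take the class of 2-CNF theories for which this graph is a forest or which have at most $n^2$ models. On a forest, dynamic programming computes the best model, the worst model, and all marginals. In the other case, backtracking with a 2-SAT algorithm lists all the models in polynomial time.

In this section, $M$ was used only to bound the turnout of the empty theory, of complete descriptions of worlds, and of the extensions in Lemma \ref{lem:copy} of a ruler or of a theory from Lemma \ref{lem:graph}. An extended ruler has a forest as its graph, and an extended theory from Lemma \ref{lem:graph} has at most $n^2$ models. The proof of Theorem \ref{thm:krom} thus remains valid with $M$ equal to the best turnout within the class. \qed
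\end{proof}

\section{Price of Languages Defined by Closure}
\label{sec:all}

The affine, Horn, and 2-CNF languages of Schaefer's classification \cite{schaefer} define exactly the relations closed under $x\oplus y\oplus z$, under $\wedge$, and under majority, respectively. More generally, for a set $\Phi$ of Boolean operations, let $L_\Phi$ consist of the formulas whose models are closed under the coordinatewise application of each operation in $\Phi$. This language contains the literals exactly when every $\varphi\in\Phi$ is \emph{idempotent}, meaning that $\varphi(x,\dots,x)=x$. An operation is \emph{self-dual} if negating all of its inputs negates its output.

We use two facts from Post's classification \cite{post,boehler}. Every monotone self-dual operation is a composition of majority operations and projections. Every idempotent operation that is not monotone generates one of $x\oplus y\oplus z$, $x\vee(y\wedge\neg z)$, and $x\wedge(y\vee\neg z)$. We also use the fact that a relation closed under $x\vee(y\wedge\neg z)$ is definable in the positive language without auxiliary variables \cite{creignou}.

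\begin{theorem}
\label{thm:all}
Let $\Phi$ be a set of idempotent Boolean operations. The price of $L_\Phi$ is
\begin{itemize}
\item $\Theta(1)$ if all operations in $\Phi$ are monotone and self-dual;
\item $\Theta((\log n)^{1/3})$ if all are monotone but some operation is not self-dual;
\item $\Theta(n)$ if some operation is not monotone.
\end{itemize}
\end{theorem}

\begin{proof}
In the first case, $L_\Phi$ contains 2-CNF, so Theorem \ref{thm:krom} applies.

In the second case, $L_\Phi$ contains the implications. Some $\varphi\in\Phi$ takes the same value on an input and on its complement, and by idempotence this input is not constant. Identify the arguments that are true in this input, and likewise those that are false. The result is a binary idempotent operation that is symmetric, hence $\wedge$ or $\vee$. So $L_\Phi$ lies between the implicational language and either the Horn or the dual-Horn language, and Theorem \ref{thm:imp} applies.

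In the third case, $L_\Phi$ is no more expressive than the affine language, the positive language, or the dual of the positive language, so Theorem \ref{thm:linear} applies. \qed
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

The simplifications proposed in \cite{siler} differ sharply in what they can cost a candidate. Conjunctions and disjunctions of variables can lose a factor linear in the number of issues. Horn formulas can lose an unbounded factor, although it grows very slowly. The hardness of voter evaluation can nevertheless be avoided entirely at a constant-factor cost in turnout, by Corollary \ref{cor:easy}.

These are asymptotic worst-case results. Our constants are large, and the electorates of Theorem \ref{thm:horn} need enormously many issues. Several questions remain:
\begin{itemize}
\item What is the best constant in Theorem \ref{thm:krom}? Does the price of $k$-CNF tend to $1$ as $k$ grows, uniformly in $n$?
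\item Is the price of Horn formulas still unbounded when all preferences lie in $\{-1,0,1\}$?
\item How do the prices change when the candidate must extend an existing theory, or faces an opponent who speaks a richer language?
\end{itemize}

\end{document}
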